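# Sharp limits for rank-(1, L, L) approximation of real Gaussian tensors at proportional rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-iterative algorithm SeLRAP of Goulart and Comon is never less accurate than the sequentially truncated HOSVD in rank-(1, L, L) approximation. We determine how much further one can go on real K × m × n Gaussian tensors, when m, n and L grow proportionally, K → ∞ and K = o(mn). In the first part, we show that the best approximation captures (Γ_opt − 2η + o(1))√(Kmn) more energy than SeLRAP. Here η is the limiting fraction of the energy of a slice kept by its truncated SVD, and Γ_opt > 2η is the ground state energy of an explicit spherical spin glass depending on η alone. In the second part, we find the exact limit Γ_alg for algorithms that access the tensor through o(K) matrix–vector products with its first unfolding. A bounded number of such products and of m × n SVDs approaches this limit arbitrarily closely. We prove that Γ_alg = Γ_opt if η ≥ 7/8, whereas Γ_alg < Γ_opt if η ≤ 0.09.

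**Key words.** Multilinear rank, low-rank approximation, random tensor, lower bound, spin glass.

**AMS subject classifications.** 15A69, 60B20, 65F99, 82B44.

## 1. Introduction.

Tensors of multilinear rank (mrank) at most (1, L, L) are the building blocks of a widely used block term decomposition. Extracting one block from $\mathcal X\in\mathbb R^{K\times m\times n}$ means solving

$$\min_{a,M}\ \|\mathcal X-a\otimes M\|^2\quad\text{subj. to}\quad \|a\|=1,\ \ \operatorname{rank}M\le L,\tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. Let $X(a)=\sum_i a_iX_i$ be the combination of the $m\times n$ slices of $\mathcal X$ with coefficients $a$, and let $T(Y)$ be the rank-$L$ truncated singular value decomposition (SVD) of $Y$. By the Eckart–Young theorem, (1) amounts to maximizing $\|T(X(a))\|^2$ over the unit sphere.

Non-iterative methods for (1) include the truncated higher-order SVD [9], its sequential variant SeMP [23], and SeLRAP [13], which adds a backward projection to SeMP. Each is at least as accurate as the preceding one [13, Corollary 6]. Goulart and Comon measured the differences on random tensors and found them to be small. Such measurements do not tell whether SeLRAP has collected most of the possible improvement over SeMP or very little of it.

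Worst-case lower bounds for SVD-based methods, such as those of Fahrbach and Ghadiri [11], do not answer this question. For random tensors, much is known about rank-one approximation; see [2, 7] and the references therein. When $L$ is proportional to the dimensions, (1) concerns the oscillation of a matrix norm on a random subspace. The Chevet–Gordon inequality [12] and refinements of Dvoretzky's theorem [20, 1] bound this oscillation from above. To our knowledge, its sharp asymptotic value has not been determined.

Throughout the paper, $\mathcal X$ has independent real $N(0,1)$ entries, $d=mn$, and

$$K,m,n\to\infty,\qquad m\le n,\qquad \frac mn\to\tau\in(0,1],\qquad \frac Lm\to t\in(0,1),\qquad \frac Kd\to0 .\tag{2}$$

This includes cubic tensors. A vector $a$ chosen without looking at $\mathcal X$ captures the mean energy $E_0=\mathbb E\|T(X_1)\|^2$. We measure an approximation $\hat{\mathcal X}$ by its *gain* over this baseline,

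$$\gamma(\hat{\mathcal X})=\frac{\|\mathcal X\|^2-\|\mathcal X-\hat{\mathcal X}\|^2-E_0}{\sqrt{Kd}} .$$

The gain is a second-order quantity, because $\sqrt{Kd}=o(E_0)$. It is the first order at which the choice of $a$ matters.

Define $\alpha\in(0,\pi)$ and coefficients $b_k$ by

$$t=\frac2\pi\int_0^\alpha\frac{\sin^2\theta\,d\theta}{1+\tau+2\sqrt\tau\cos\theta},\qquad b_k=\frac2\pi\int_0^\alpha\sin\theta\,\sin k\theta\,d\theta ,$$

and put

$$\eta=b_1=\frac{\alpha-\sin\alpha\cos\alpha}{\pi},\qquad \xi(q)=2\sum_{k\ge1}\frac{b_k^2}{k}\,q^{2k}.\tag{3}$$

We shall see that $E_0/d\to\eta$. Since $\eta$ determines $\alpha$, the function $\xi$ depends on $\tau$ and $t$ only through $\eta$.

**1.1. The best approximation.** Let $\mathcal C$ be the set of continuous, positive, nonincreasing, concave functions on $[0,1]$. Our first result (Theorem 6) is that the gain of a solution of (1) converges in probability to

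$$\Gamma_{\rm opt}=\inf_{\varphi\in\mathcal C}\ \frac12\int_0^1\Big(\xi''(q)\varphi(q)+\frac1{\varphi(q)}\Big)dq .\tag{4}$$

The gains of SeMP and SeLRAP both converge to $2\eta$ (Proposition 7), while the Chevet–Gordon inequality gives the upper bound $2\sqrt\eta$. The true value lies strictly between the two. As $\eta\to0$, it is of order $\eta^{2/3}\sqrt{\log(1/\eta)}$, so that neither has the right order (Theorem 11).

**1.2. Approximation from few contractions.** Call *contraction* a product of the mode-1 unfolding of $\mathcal X$, or of its transpose, with a vector. The whole tensor can be read with $K$ contractions. Our second result (Theorem 9) is that no adaptive algorithm using $o(K)$ contractions has an asymptotic gain above

$$\Gamma_{\rm alg}=\int_0^1\sqrt{\xi''(q)}\,dq ,\tag{5}$$

whatever it computes between them. The bound is sharp: an explicit algorithm with $2J-1$ contractions and $J$ SVDs of size $m\times n$ comes asymptotically within $2/\sqrt J$ of it, for each fixed $J$ (Theorem 10).

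Finally, $\Gamma_{\rm alg}=\Gamma_{\rm opt}$ exactly when $(\xi'')^{-1/2}$ is concave. This holds for $\eta\ge7/8$ and fails for $\eta\le0.09$ (Theorem 11). For square slices, these ranges include $t\ge1/2$ and $t\le0.02$, respectively.

**1.3. Basic definitions and notation.** We identify $\mathbb R^{m\times n}$ with $\mathbb R^d$ and write $\mathbf X\in\mathbb R^{K\times d}$ for the mode-1 unfolding, so that $X(a)=\mathbf X^Ta$. The letters $a,a'$ denote unit vectors. The matrices $G$ and $G^{(q)}$ are jointly Gaussian, each standard of size $m\times n$, with entrywise correlation $q$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability under (2). Constants $C$ are absolute, while $C_p$ may depend on a function $p$ and on $\tau,t$.

**1.4. Paper organization.** Section 2 recalls the results we use. Section 3 computes the optimal gain and that of SeLRAP. Section 4 treats algorithms with few contractions. The resulting constants are compared in section 5, and section 6 concludes.

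## 2. State of the art.

**2.1. SeMP and SeLRAP.** Let $u$ be a dominant left singular vector of $\mathbf X$, and let $z=T(X(u))/\|T(X(u))\|$. With the modes processed in the natural order, SeMP returns $u\otimes T(X(u))$, and SeLRAP returns the tensor with unfolding $\mathbf Xzz^T$ [13, proof of Theorem 5]. The energies they capture are

$$\|T(X(u))\|^2\qquad\text{and}\qquad\|\mathbf Xz\|^2,\tag{6}$$

respectively.

**2.2. Spherical spin glasses.** The following formula is due to Chen and Sen and to Jagannath and Tobasco [15].

**Theorem 1** (Theorem 1 of [6]). *Let $\zeta\neq0$ be an even polynomial with nonnegative coefficients and $\zeta(0)=0$. Let $H$ be the centered Gaussian process on the unit sphere of $\mathbb R^K$ with covariance $\zeta(\langle a,a'\rangle)/K$. Then*

$$\lim_{K\to\infty}\mathbb E\max_aH(a)=\min_{\varphi\in\mathcal C}\frac12\int_0^1\Big(\zeta''\varphi+\frac1\varphi\Big).$$

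For these processes, the level $\int_0^1\sqrt{\zeta''}$ is reached by Subag's algorithm [22] and by incremental message passing [18, 10]. Huang and Sellke [14] showed that Lipschitz algorithms cannot exceed it. It equals the maximum when $(\zeta'')^{-1/2}$ is concave [6, Proposition 2]. These results do not apply directly to (1), whose objective is neither Gaussian nor smooth.

**2.3. Gaussian estimates.** We freely use Gaussian concentration for Lipschitz functions, the Gaussian Poincaré inequality, and the Dudley and Sudakov–Fernique bounds [17]. The next estimate is Schechtman's [20].

**Lemma 2.** *If $\psi:\mathbb R^d\to\mathbb R$ is 1-Lipschitz, then for every $K\geq1$ and $0<r\le1$,*

$$\mathbb E\sup_a|\psi(X(a))-\mathbb E\psi(G)|^2\le CK,\qquad \mathbb E\sup_{\|a-a'\|\le r}|\psi(X(a))-\psi(X(a'))|\le Cr\sqrt{K\log(3/r)} .$$

*Proof.* The vectors $a+a'$ and $a-a'$ are orthogonal, so $X(a+a')$ and $X(a-a')$ are independent. Given the first matrix, $\psi(X(a))-\psi(X(a'))$ is an odd, 1-Lipschitz function of the second. It is therefore subgaussian with parameter $\|a-a'\|$. Dudley's bound gives the second claim, and bounds the mean of the first supremum by $C\sqrt K$. That supremum is 1-Lipschitz in $\mathbf X$, so its variance is at most one. ∎

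## 3. The best rank-(1, L, L) approximation.

**3.1. Spectral filters.** Let $\nu$ be the Marchenko–Pastur law, the limiting spectral distribution of $GG^T/n$. Under the substitution $x=1+\tau+2\sqrt\tau\cos\theta$, the measure $x\,\nu(dx)$ becomes $\frac2\pi\sin^2\theta\,d\theta$ on $[0,\pi]$. Hence the polynomials

$$u_k(x)=\frac{\sin k\theta}{\sin\theta},\qquad k\ge1,$$

of degree $k-1$, form an orthonormal basis of $L^2(x\,\nu(dx))$. Write $\hat p_k$ for the coefficients of a function $p$ in this basis.

The top fraction $t$ of the spectrum is $\{\theta<\alpha\}$, and its indicator has coefficients $b_k$. Thus

$$E_0/d\to\eta,\qquad \sum_kb_k^2=\eta,\qquad \xi'(q)=4\sum_kb_k^2q^{2k-1},\qquad \xi'(1)=4\eta,\qquad \xi''(0)=4\eta^2 .$$

Since $b_2=\frac4{3\pi}\sin^3\alpha\ne0$, the function $\xi''$ is strictly increasing on $[0,1)$.

For $p:[0,\infty)\to\mathbb R$, define the filter

$$\Phi_p(Y)=d^{-1/2}\,p(YY^T/n)\,Y .$$

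Call $p$ *admissible* if it is Lipschitz and has compact support. Part (ii) below is a form of the diagonalization of Wishart fluctuations by Chebyshev polynomials [4, 16]. We prove the version we need.

**Lemma 3.** *Let $p,s$ be admissible.*

*(i) The map $\Phi_p$ is bounded in norm by $C_p$ and is $C_pd^{-1/2}$-Lipschitz.*

*(ii) Uniformly in $q\in[-1,1]$,*

$$\mathbb E\langle\Phi_p(G),\Phi_s(G^{(q)})\rangle\to\sum_k\hat p_k\hat s_k\,q^{2k-1}.$$

*For fixed $q$, the inner product itself converges in probability to this limit.*

*Proof.* (i) If $Y=U\Sigma V^T$, then $\Phi_p(Y)=m^{-1/2}U\psi(\Sigma/\sqrt n)V^T$, where $\psi(y)=yp(y^2)$ is odd, bounded and Lipschitz. This gives the norm bound. For symmetric matrices $A,B$ with eigenpairs $(\lambda_i,e_i)$ and $(\lambda'_j,e'_j)$,

$$\|\psi(A)-\psi(B)\|^2=\sum_{i,j}(\psi(\lambda_i)-\psi(\lambda'_j))^2\langle e_i,e'_j\rangle^2\le{\rm Lip}(\psi)^2\|A-B\|^2 .$$

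Applying this to matrices of the form $n^{-1/2}\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix}$ gives the Lipschitz bound.

(ii) Let $\mathsf L=Y\cdot\nabla-\sum_{i,j}\partial_{ij}^2$ be the Ornstein–Uhlenbeck operator, acting entrywise. Its eigenspaces are the Wiener chaoses, with eigenvalues $0,1,2,\dots$. Put $S=YY^T/n$.

The Laplacian of $S^kY$ is a sum over pairs of its $2k+1$ factors $Y$ and $Y^T$. Each term is evaluated with one of the following identities for the matrix units $E_{ij}$, or with its transpose:

$$\sum_{i,j}E_{ij}BE_{ij}^T=(\operatorname{tr}B)I,\qquad \sum_{i,j}E_{ij}^TBE_{ij}=(\operatorname{tr}B)I,\qquad \sum_{i,j}E_{ij}BE_{ij}=B^T .$$

It follows that

$$\mathsf L(S^kY)=(2k+1)S^kY-\sum_{j<k}c_{kj}(Y)\,S^jY,$$

where each $c_{kj}$ is a fixed linear combination of $1$, $m/n$, $1/n$ and the traces $n^{-1}\operatorname{tr}S^i$. At $Y=G$, these coefficients converge to constants in $L^4$, and $d^{-1/2}\|S^jY\|$ is bounded in $L^4$. Therefore, for every polynomial $p$,

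$$\mathsf L\Phi_p=\Phi_{\Lambda p}+o(1)\quad\text{in }L^2,$$

where $\Lambda$ is a linear map with $\Lambda x^k=(2k+1)x^k+{}$terms of lower degree.

For continuous $p,s$ of polynomial growth, the Marchenko–Pastur theorem gives

$$\mathbb E\langle\Phi_p(G),\Phi_s(G)\rangle\to\int p\,s\,x\,\nu(dx).\tag{7}$$

As $\mathsf L$ is symmetric, so is $\Lambda$ in $L^2(x\,\nu(dx))$. Being also triangular, it satisfies $\Lambda u_k=(2k-1)u_k$. The spectrum of $\mathsf L$ consists of integers, so $\Phi_{u_k}$ is within $o(1)$ of the chaos of order $2k-1$.

Conditional expectation from $G^{(q)}$ to $G$ multiplies that chaos by $q^{2k-1}$. This proves the limit for polynomials, uniformly in $q$. It extends to admissible functions by polynomial approximation in $L^2(x\,\nu(dx))$, using (7) and the Cauchy–Schwarz inequality. Convergence in probability follows from (i) and concentration. ∎

It is convenient to replace the energy by a norm. Put

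$$f(Y)=2\sqrt\eta\,\|T(Y)\|,\qquad D(Y)=2\sqrt\eta\,\frac{T(Y)}{\|T(Y)\|},\qquad h(a)=\frac{f(X(a))-\mathbb Ef(G)}{\sqrt K},$$

with $D(0)=0$. The quantity $\|T(Y)\|$ is the maximum of $\langle Y,M\rangle$ over unit-norm matrices $M$ of rank at most $L$. So $f$ is convex and 2-Lipschitz, and $D(Y)$ is a subgradient, equal to the gradient almost everywhere.

By Lemma 2, $\sup_a|h(a)|=O_P(1)$. Let $R=\mathbb E\|T(G)\|$, so that $0\le E_0-R^2\le1$ and $R^2/d\to\eta$. Squaring $\|T(X(a))\|=R+\sqrt K\,h(a)/(2\sqrt\eta)$ gives

$$\sup_a\big|\gamma\big(a\otimes T(X(a))\big)-h(a)\big|=o_P(1).\tag{8}$$

Although $D$ is discontinuous, a single filter approximates it in all directions $a$.

**Lemma 4.** *For every $\varepsilon\in(0,1]$ there is an admissible $p$ with $\sum_k(\hat p_k-2b_k)^2\le\varepsilon^2$. For any such $p$,*

$$\sup_a\|D(X(a))-\Phi_p(X(a))\|\le2\varepsilon+e,\qquad\text{where }\mathbb Ee^2\to0,\tag{9}$$

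$$\sup_{|q|\le1}\big|\mathbb E\langle\Phi_p(G),\Phi_p(G^{(q)})\rangle-\xi'(q)\big|\le5\varepsilon+o(1).\tag{10}$$

*Proof.* Admissible functions are dense in $L^2(x\,\nu(dx))$, so $p$ exists. Estimate (10) follows from Lemma 3 and $\sum_k|\hat p_k^2-4b_k^2|\le\varepsilon(4+\varepsilon)$.

For $y\in(0,1]$, let $Q_Y(y)=\sigma_{\lceil my\rceil}(Y)/\sqrt n$, with the singular values in decreasing order. Let $Q$ be the decreasing quantile function of $\sqrt x$ under $\nu$, and put $w(Y)=\|Q_Y-Q\|_{L^2[0,1]}$. By Mirsky's inequality, $w$ is $d^{-1/2}$-Lipschitz. By the Marchenko–Pastur theorem, $\mathbb Ew(G)\to0$. Lemma 2 and $K=o(d)$ then give $\mathbb E\sup_aw(X(a))^2\to0$.

The matrices $D(Y)$ and $\Phi_p(Y)$ are diagonal in the singular bases of $Y$. Their distance is thus the $L^2[0,1]$ distance between

$$2\sqrt\eta\,\frac{Q_Y1_{[0,L/m]}}{\|Q_Y1_{[0,L/m]}\|_{L^2}}\qquad\text{and}\qquad Q_Y\,p(Q_Y^2).$$

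Since $\|Q1_{[0,t]}\|_{L^2}=\sqrt\eta$, the first function is within $4w(Y)+o(1)$ of $2Q1_{[0,t]}$. The second is within $C_pw(Y)$ of $Q\,p(Q^2)$. The squared distance between these two limits is $\sum_k(\hat p_k-2b_k)^2$. This proves (9). ∎

**3.2. The optimal gain.** Let $H$ be the centered Gaussian process with covariance $\xi(\langle a,a'\rangle)/K$, independent of $\mathcal X$. We compare $h$ with $H$ by the interpolation of Chatterjee [5], in the non-Gaussian form introduced by Nourdin, Peccati and Viens [19].

**Proposition 5.** *Under (2), $\mathbb E\max_ah(a)-\mathbb E\max_aH(a)\to0$.*

*Proof.* Fix $r\in(0,1)$ and an $r$-net $\mathcal N$ of the sphere with $|\mathcal N|\le(3/r)^K$. Restricting to $\mathcal N$ changes either expected maximum by at most $Cr\sqrt{\log(3/r)}$. For $h$, this is Lemma 2. For $H$, it follows from Dudley's bound and $\mathbb E(H(a)-H(a'))^2\le\xi'(1)\|a-a'\|^2/K$. It thus suffices to compare the maxima over $\mathcal N$.

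Let $X'$ be an independent copy of $X$, with expectation $\mathbb E'$, and let $X^y=yX+\sqrt{1-y^2}X'$. For Lipschitz functions $U,V$, the Gaussian covariance identity reads

$$\operatorname{Cov}(U,V)=\int_0^1\mathbb E\langle\nabla U(X),\nabla V(X^y)\rangle\,dy .\tag{11}$$

The gradient of $h(a)$ is $K^{-1/2}a\otimes D(X(a))$. Accordingly, define

$$\Theta(a,a')=\langle a,a'\rangle\int_0^1\mathbb E'\langle D(X(a)),D(X^y(a'))\rangle\,dy,\qquad \delta=\mathbb E\max_{a,a'\in\mathcal N}|\Theta(a,a')-\xi(\langle a,a'\rangle)| .$$

We first show that $\delta\to0$. Take $p$ from Lemma 4, and define $\Theta_p$ by replacing $D$ with $\Phi_p$. Both $X$ and $X^y$ are standard Gaussian and $\|D\|\le2$, so (9) gives

$$\mathbb E\max|\Theta-\Theta_p|\le8\varepsilon+4\varepsilon^2+o(1).$$

The matrices $X(a)$ and $X^y(a')$ have correlation $y\langle a,a'\rangle$, and $q\int_0^1\xi'(yq)\,dy=\xi(q)$. By (10), $\mathbb E\Theta_p(a,a')$ is therefore uniformly within $5\varepsilon+o(1)$ of $\xi(\langle a,a'\rangle)$. Finally, each $\Theta_p(a,a')$ is $C_pd^{-1/2}$-Lipschitz in $X$, whence

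$$\mathbb E\max|\Theta_p-\mathbb E\Theta_p|\le C_p\sqrt{K\log(3/r)/d}\to0 .$$

Thus $\limsup\delta\le17\varepsilon$ for every $\varepsilon\in(0,1]$.

Now let $\Psi(x)=\beta^{-1}\log\sum_{a\in\mathcal N}e^{\beta x_a}$. It satisfies $0\le\Psi(x)-\max_a x_a\le\beta^{-1}\log|\mathcal N|$ and $\sum_{a,a'}|\partial_a\partial_{a'}\Psi|\le2\beta$. Put $Z_s=\sqrt s\,h+\sqrt{1-s}\,H$. Apply (11) with $U=\partial_{a'}\Psi(Z_s)$ and $V=h(a')$, and use Gaussian integration by parts for $H$. This yields

$$\frac d{ds}\mathbb E\Psi(Z_s)=\frac1{2K}\sum_{a,a'}\mathbb E\Big[\partial_a\partial_{a'}\Psi(Z_s)\big(\Theta(a,a')-\xi(\langle a,a'\rangle)\big)\Big].$$

The two expected maxima over $\mathcal N$ therefore differ by at most

$$\inf_{\beta>0}\Big(\frac{\beta\delta}K+\frac{K\log(3/r)}\beta\Big)=2\sqrt{\delta\log(3/r)}\to0 .\qquad∎$$

**Theorem 6.** *Let $\mathcal X$ be real standard Gaussian and let $\mathcal X^\star$ solve (1). Under (2), $\gamma(\mathcal X^\star)\to\Gamma_{\rm opt}$ in probability.*

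*Proof.* The variable $\max_ah(a)$ is $2K^{-1/2}$-Lipschitz in $\mathcal X$, so it concentrates at its mean. By (8) and Proposition 5, it remains to extend Theorem 1 to the series $\xi$.

Let $\xi_\ell$ be the sum of its first $\ell$ terms, and let $\delta_\ell=(\xi-\xi_\ell)'(1)$, which tends to zero. In law, $H=H_\ell+H'$, where the two processes are independent and correspond to $\xi_\ell$ and $\xi-\xi_\ell$. Jensen's inequality, and a Sudakov–Fernique comparison of $H'$ with a linear process, give

$$0\le\mathbb E\max H-\mathbb E\max H_\ell\le\mathbb E\max H'\le\sqrt{\delta_\ell}.$$

Let $\Gamma_\ell$ be the minimum in Theorem 1 for $\xi_\ell$, attained at $\varphi_\ell$. Then $\Gamma_\ell\le\Gamma_{\rm opt}\le2$, the last bound coming from $\varphi=1/2$. Since $\xi_\ell''\ge4\eta^2$ and $\int_0^1\varphi_\ell\ge\varphi_\ell(0)/2$, we obtain $\varphi_\ell(0)\le2/\eta^2$. Using $\varphi_\ell$ in (4) gives $\Gamma_{\rm opt}\le\Gamma_\ell+\delta_\ell/\eta^2$. Hence $\Gamma_\ell\to\Gamma_{\rm opt}$. ∎

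**3.3. Comparison with SeLRAP.**

**Proposition 7.** *For real standard Gaussian $\mathcal X$ under (2), the gains of SeMP and SeLRAP converge in probability to $2\eta$. SeLRAP captures $(1-\eta+o_P(1))K$ more energy than SeMP.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of $\mathbf X$. All of them lie within $\sqrt K+O_P(1)$ of $\sqrt d$ [8, Theorem II.13]. Moreover, the spectral distribution of $(\mathbf X\mathbf X^T-dI)/\sqrt{Kd}$ converges to the semicircle law on $[-2,2]$ [3]. Together these facts give $\sigma_1^2=d+(2+o_P(1))\sqrt{Kd}$.

With random signs, the right singular vectors $V_1,\dots,V_K$ form a uniformly distributed orthonormal frame. In particular, $V_1$ has the law of $G/\|G\|$. By concentration of $\|T(G)\|$ and $\|G\|$,

$$\|T(V_1)\|^2=E_0/d+O_P(d^{-1/2}).$$

By (6), SeMP captures $\sigma_1^2\|T(V_1)\|^2=E_0+(2\eta+o_P(1))\sqrt{Kd}$.

Since $\langle V_1,z\rangle^2=\|T(V_1)\|^2$, the additional energy of SeLRAP is $\sum_{i\ge2}\sigma_i^2\langle V_i,z\rangle^2$. Given $V_1$, the vectors $V_2,\dots,V_K$ span a uniformly distributed $(K-1)$-dimensional subspace of $V_1^\perp$. Hence

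$$\sum_{i\ge2}\langle V_i,z\rangle^2=\big(1-\|T(V_1)\|^2\big)\frac Kd\,(1+o_P(1)).$$

The remaining claims follow because $\sigma_i^2=d(1+o_P(1))$ uniformly in $i$, and $K=o(\sqrt{Kd})$. ∎

## 4. Approximation from few contractions.

**4.1. Formulation and algorithm.** We consider algorithms that access $\mathcal X$ only by requesting products $\mathbf X^Tv$ and $\mathbf XM$, with $v\in\mathbb R^K$ and $M\in\mathbb R^d$. The requests may be adaptive and randomized, and all other computation is free. The output is a tensor of mrank at most $(1,L,L)$.

An iteration of alternating least squares or of gradient descent on the model $a\otimes BC^T$ takes two contractions. SeLRAP takes $O(k)$ contractions if its first singular vector is computed by $k$ Lanczos steps. Methods that form $\mathbf X\mathbf X^T$ read the whole tensor, and the lower bound below does not cover them.

The following algorithm, *sequential filtering and projection* (SeFP), will be shown to match that bound. It follows the incremental principle of [22, 18, 10]. Fix an integer $J\ge2$. For $1\le j<J$, define on the support of $\nu$

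$$p_j=2\sum_{k\ge1}b_k\,(j/J)^{k-1/2}\,u_k .$$

The series and its derivative converge uniformly there. Extend $p_j$ to an admissible function in any fixed way.

> **Algorithm 1.** SeFP with $J$ steps.
>
> **Inputs:** $\mathcal X$, $L$, $J$. **Output:** an approximation of mrank at most $(1,L,L)$.
>
> 1. Let $v_1$ be the first coordinate vector, and let $a_1=v_1$.
> 2. For $j=1,\dots,J-1$:
>    - compute $N_j=\Phi_{p_j}(X(a_j))$;
>    - orthogonalize $\mathbf XN_j$ against $v_1,\dots,v_j$ and normalize it to obtain $v_{j+1}$ (if the result is zero, take any unit vector orthogonal to $v_1,\dots,v_j$);
>    - set $a_{j+1}=(v_1+\dots+v_{j+1})/\sqrt{j+1}$.
> 3. Return $a_J\otimes T(X(a_J))$.

**4.2. Computational complexity.** SeFP uses $2J-1$ contractions and $J$ SVDs of size $m\times n$. Apart from evaluating the scalar functions $p_j$, it costs $O(JKmn+Jm^2n+J^2K)$ operations. It requires no SVD of $\mathbf X$.

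**4.3. Analysis.**

**4.3.1. A normal form.** We arrange any algorithm in rounds, which produce orthonormal vectors $v_1,v_2,\dots$ and mutually orthogonal matrices $M_1,M_2,\dots$. Round $j$ is of one of two kinds.

- In a *free* round, the algorithm chooses a unit vector $v_j$ orthogonal to its predecessors and receives $X(v_j)$. We put $M_j=0$ and $\rho_j=\sqrt K$.
- In a *guided* round, it chooses a unit-norm $M_j$ orthogonal to its predecessors and receives $\mathbf XM_j$. The component of this vector orthogonal to $v_1,\dots,v_{j-1}$ is written $\rho_jv_j$, with $\|v_j\|=1$ and $\rho_j\geq 0$. The algorithm also receives $X(v_j)$.

By linearity, each contraction can be answered with at most one round. One further round places the first factor of the output in the span of the $v_j$. Free rounds can be added to make their total number deterministic.

The next lemma rests on Gaussian conditioning, a standard device in matrix–vector lower bounds [21].

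**Lemma 8.** *Consider $J\le K$ rounds. On an enlarged probability space there are a filtration $(\mathcal F_j)$ and standard Gaussian matrices $G_1,\dots,G_J$ with the following properties. The matrix $M_j$ is $\mathcal F_{j-1}$-measurable, while $G_j$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Writing $G(c)=\sum_jc_jG_j$ and $M(c)=\sum_jc_jM_j$,*

$$\sup_{\|c\|=1}\Big\|X\Big(\sum_jc_jv_j\Big)-G(c)-\sqrt K\,M(c)\Big\|=O_P(\sqrt J).\tag{12}$$

*Proof.* Let $P_j$ and $\Pi_j$ be the orthogonal projectors onto the spans of $v_1,\dots,v_j$ and of $M_1,\dots,M_j$. Introduce independent standard normal variables $z_{ij}$. Let $\mathcal F_j$ be generated by the algorithm's randomness, the first $j$ rounds, and the $z_{il}$ with $i\le l\le j$.

We claim that $B_j=(I-P_j)\mathbf X$ satisfies $B_j\Pi_j=0$ and, given $\mathcal F_j$, is a standard Gaussian map from $\ker\Pi_j$ to $\ker P_j$. This holds for $j=0$. Assume it for $j-1$, and note that $P_{j-1}\mathbf X$ is $\mathcal F_{j-1}$-measurable.

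In a guided round, $\rho_jv_j=B_{j-1}M_j$ is conditionally a standard Gaussian vector in dimension $K-j+1$, independent of $B_{j-1}(I-\Pi_j)$. In either kind of round,

$$X(v_j)=\rho_jM_j+(I-\Pi_j)B_{j-1}^Tv_j .$$

Given $\mathcal F_{j-1}$, $v_j$ and $\rho_j$, the last term is standard Gaussian on $\ker\Pi_j$. It is independent of $B_j=(I-P_j)B_{j-1}(I-\Pi_j)$, which has the claimed law. This completes the induction.

Define $G_j=(I-\Pi_j)B_{j-1}^Tv_j+\sum_{i\le j}z_{ij}M_i$. Given $\mathcal F_{j-1}$, it is standard Gaussian on $\mathbb R^d$. The difference in (12) equals

$$\sum_jc_j(\rho_j-\sqrt K)M_j-\sum_{i\le j}c_jz_{ij}M_i .$$

Its norm is at most $\max_j|\rho_j-\sqrt K|$ plus the spectral norm of $(z_{ij}1_{i\le j})$. By concentration, the first term is at most $J/\sqrt K+O_P(\sqrt{\log 2J})$. By Jensen's inequality, the mean of the second is at most that for a full $J\times J$ Gaussian matrix, hence at most $2\sqrt J$. ∎

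**4.3.2. The lower bound.**

**Theorem 9.** *Let $\mathcal X$ be real standard Gaussian and assume (2). If $\hat{\mathcal X}$ has mrank at most $(1,L,L)$ and is computed with a budget of $o(K)$ contractions, then for every $\delta>0$,*

$$\mathbb P\big(\gamma(\hat{\mathcal X})>\Gamma_{\rm alg}+\delta\big)\to0 .$$

*Proof.* Use the normal form with $J=o(K)$ rounds. The first factor of the output is $a=\sum_jc_jv_j$ for a random unit vector $c$. By (8), it suffices to bound $h(a)$. Fix $\varepsilon\in(0,1]$, and let $\Phi=\Phi_p$ be as in Lemma 4.

*Step 1: linearization.* Convexity gives

$$f(X(a))\le f(G(c))+\langle D(X(a)),X(a)-G(c)\rangle .$$

Lemma 2, applied to $G_1,\dots,G_J$, shows that $f(G(c))-\mathbb Ef(G)=O_P(\sqrt J)$ uniformly in $c$. By (12), $\|X(a)-G(c)\|=O_P(\sqrt K)$, so $\|\Phi(X(a))-\Phi(G(c))\|=o_P(1)$. Since $\|M(c)\|\le1$, estimates (9) and (12) yield

$$h(a)\le\langle\Phi(G(c)),M(c)\rangle+2\varepsilon+o_P(1).\tag{13}$$

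With probability tending to one, $\sup_{\|c\|=1}\|G(c)\|\le2\sqrt d$. The inner product in (13) is then $C_p$-Lipschitz in $c$. At the cost of another $\varepsilon$, it suffices to bound it on a fixed net of at most $(C_p/\varepsilon)^J$ unit vectors.

*Step 2: what the past can predict.* Fix $c$ in this net and $j\le J$. Put $q_j=\sum_{i\le j}c_i^2$, with $q_0=0$, and

$$W=\mathbb E[\Phi(G(c))\mid\mathcal F_{j-1}].$$

Two conditionally independent copies of $G(c)$ have correlation $q_{j-1}$. So (10) gives $\mathbb E\|W\|^2\le\xi'(q_{j-1})+5\varepsilon+o(1)$. Also, $\|W\|^2$ is a $C_pd^{-1/2}$-Lipschitz function of $G_1,\dots,G_{j-1}$. Hence $\|W\|^2\le\xi'(q_{j-1})+6\varepsilon$, except with probability $e^{-\Omega(d)}$.

Given $\mathcal F_{j-1}$, the projector $\Pi_j$ is fixed and has rank at most $J$. The Poincaré inequality, applied to each coordinate in its range, gives

$$\mathbb E\big[\|\Pi_j(\Phi(G(c))-W)\|^2\mid\mathcal F_{j-1}\big]\le C_pJ/d .$$

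By concentration, this norm is at most $\varepsilon$, except with probability $e^{-\Omega(d)}$.

These estimates are uniform in $(c,j)$, and there are $e^{o(d)}$ such pairs. Put $\beta_i=\langle\Phi(G(c)),M_i\rangle$. With probability tending to one, simultaneously for all pairs,

$$\sum_{i\le j}\beta_i^2=\|\Pi_j\Phi(G(c))\|^2\le(\|W\|+\varepsilon)^2\le\xi'(q_{j-1})+14\varepsilon .\tag{14}$$

*Step 3: a deterministic inequality.* We bound $\langle\Phi(G(c)),M(c)\rangle=\sum_jc_j\beta_j$ using (14). Discard the final indices with $q_{j-1}=1$, for which $c_j=0$. The weights $\lambda_j=\sqrt{\xi''(q_{j-1})}$ are then finite and nondecreasing, with $\lambda_1=2\eta$. Since $\xi''$ increases,

$$\sum_j\lambda_jc_j^2=\sum_j\sqrt{\xi''(q_{j-1})}\,(q_j-q_{j-1})\le\Gamma_{\rm alg}.$$

Summation by parts in (14) gives

$$\sum_j\frac{\beta_j^2}{\lambda_j}\le\frac{14\varepsilon}{2\eta}+\sum_{j\ge2}\frac1{\lambda_j}\int_{q_{j-2}}^{q_{j-1}}\xi''\le\frac{7\varepsilon}\eta+\Gamma_{\rm alg}.$$

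As $2c_j\beta_j\le\lambda_jc_j^2+\beta_j^2/\lambda_j$, we conclude that $h(a)\le\Gamma_{\rm alg}+(3+4/\eta)\varepsilon+o_P(1)$. The number $\varepsilon$ was arbitrary. ∎

**4.3.3. Sharpness.**

**Theorem 10.** *Let $\mathcal X$ be real standard Gaussian and assume (2). For fixed $J\geq2$, the output of SeFP has gain at least $\Gamma_{\rm alg}-2\sqrt{\eta/J}-o_P(1)$.*

*Proof.* SeFP has a normal form with $J$ rounds, the first of which is free. Take $M_{j+1}$ to be the normalized component of $N_j$ orthogonal to $N_1,\dots,N_{j-1}$, using a free round if that component vanishes. This produces the same $v_{j+1}$ as Algorithm 1, because $\mathbf XM_i$ lies in the span of $v_1,\dots,v_j$ for $i\le j$.

Put $q_j=j/J$ and $\bar G_j=(G_1+\dots+G_j)/\sqrt j$. By (12) and Lemma 3(i), $N_j=\Phi_{p_j}(\bar G_j)+o_P(1)$. For $i\le j$, the matrices $\bar G_i$ and $\bar G_j$ have correlation $\sqrt{q_i/q_j}$. Lemma 3(ii) thus gives, in probability,

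$$\langle N_i,N_j\rangle\to4\sum_kb_k^2(q_iq_j)^{k-1/2}(q_i/q_j)^{k-1/2}=\xi'(q_i),\qquad i\le j<J .$$

Likewise $\langle N_i,D(\bar G_J)\rangle\to\xi'(q_i)$. To see this, replace $D$ by the filter of Lemma 4, apply Lemma 3(ii), and let $\varepsilon\to0$.

Let $s_j=\xi'(q_j)-\xi'(q_{j-1})>0$ and $N_0=0$. The differences $N_j-N_{j-1}$ are asymptotically orthogonal, with squared norms $s_j$. Therefore

$$M_{j+1}=\frac{N_j-N_{j-1}}{\sqrt{s_j}}+o_P(1),\qquad\langle D(\bar G_J),M_{j+1}\rangle\to\sqrt{s_j}.$$

By convexity, $f(X(a_J))\ge f(\bar G_J)+\langle D(\bar G_J),X(a_J)-\bar G_J\rangle$. Using $f(\bar G_J)=\mathbb Ef(G)+O_P(1)$ and (12), we get

$$h(a_J)\ge\sum_{j=1}^{J-1}\sqrt{s_j/J}-o_P(1).$$

The Cauchy–Schwarz inequality gives $\sqrt{s_j/J}\ge\int_{q_{j-1}}^{q_j}\sqrt{\xi''}$ and $\int_{1-1/J}^1\sqrt{\xi''}\le\sqrt{4\eta/J}$. The claim now follows from (8). ∎

## 5. Comparison of the three constants.

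**Theorem 11.** *The constants (4) and (5), as functions of $\eta\in(0,1)$, have the following properties.*

*(i) $2\eta<\Gamma_{\rm alg}\le\Gamma_{\rm opt}<2\sqrt\eta$.*

*(ii) $\Gamma_{\rm alg}=\Gamma_{\rm opt}$ if and only if $(\xi'')^{-1/2}$ is concave on $[0,1)$.*

*(iii) Equality holds if $\eta\ge7/8$, and fails if $\eta\le0.09$.*

*(iv) As $\eta\to0$, $\Gamma_{\rm alg}\asymp\eta^{2/3}$ and $\Gamma_{\rm opt}\asymp\eta^{2/3}\sqrt{\log(1/\eta)}$.*

*Proof.* Write $g=\xi''$. This function is strictly increasing, with $g(0)=4\eta^2$ and $\int_0^1g=4\eta$. For $\varphi\in\mathcal C$,

$$\frac12\int_0^1\Big(g\varphi+\frac1\varphi\Big)-\Gamma_{\rm alg}=\frac12\int_0^1\Big(\sqrt{g\varphi}-\frac1{\sqrt\varphi}\Big)^2 .\tag{15}$$

(i) The first two inequalities follow from the monotonicity of $g$ and from (15). For the third, take $\varphi(q)=(4\eta)^{-1/2}-sq$. At $s=0$, the functional in (4) equals $2\sqrt\eta$ and has derivative $-\frac12\int_0^1q\,(g(q)-4\eta)\,dq<0$.

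(ii) If $g^{-1/2}$ is concave, extend it continuously to $q=1$, take $\varphi=g^{-1/2}+s$, and let $s\downarrow0$. Conversely, suppose that (15) tends to zero along a sequence in $\mathcal C$. A subsequence then converges almost everywhere to $g^{-1/2}$. The concavity inequality passes to the limit on a set of full measure, and then everywhere by continuity.

(iii) Let $\eta\ge7/8$. At $\alpha=\pi-\arcsin\sqrt{3/5}$, formula (3) gives $\eta<0.874$. As $\eta$ increases with $\alpha$, we have $\sin^2\alpha\le3/5$.

Put $w_l=(2l+1)b_{l+1}^2$ and $\omega_l=2l\,w_l$, so that $g(q)=4\sum_{l\ge0}w_lq^{2l}$. For $k\ge2$,

$$b_k=\frac2\pi\cdot\frac{\cos\alpha\sin k\alpha-k\sin\alpha\cos k\alpha}{k^2-1}.$$

Applying the Cauchy–Schwarz inequality to the numerator gives

$$\omega_{k-1}\le\frac8{\pi^2}\cdot\frac{2k-1}{k+1}\Big(\frac35+\frac1{k^2-1}\Big)\le\frac{48}{5\pi^2}<1 .$$

Moreover, $w_0=\eta^2>3/4$ and $\omega_1=32\sin^6\alpha/(3\pi^2)<1/4$.

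Fix $q\in(0,1)$ and set

$$x=w_1q^2,\qquad A_0=\sum_{l\ge2}w_lq^{2l},\qquad A_1=\sum_{l\ge2}\omega_lq^{2l},\qquad A_2=\sum_{l\ge2}(2l-1)\omega_lq^{2l}.$$

Concavity of $g^{-1/2}$ is equivalent to $2gg''\ge3(g')^2$, that is, to

$$2(w_0+x+A_0)(2x+A_2)-3(2x+A_1)^2\ge0 .\tag{16}$$

Since $(2l-1)/(2l)\ge3/4$ for $l\ge2$, the Cauchy–Schwarz inequality gives $A_0A_2\ge\frac34A_1^2$. Since $\omega_lq^{2l}\le1$, we also have

$$A_1^2=\sum_{l\ge2}\omega_lq^{2l}\Big(\omega_lq^{2l}+2\sum_{2\le i<l}\omega_iq^{2i}\Big)\le\sum_{l\ge2}(2l-3)\omega_lq^{2l}=A_2-2A_1 .$$

The left side of (16) is therefore at least

$$4(w_0-2x)(x+A_1)+\big(2w_0+2x-\tfrac32\big)A_1^2 .$$

This is nonnegative, because $2x\le\omega_1<1/4$ and $w_0>3/4$.

Now let $\eta\le0.09$, which implies $\alpha<\pi/4$. If the positive function $g^{-1/2}$ were concave, we would have $g(1/2)\le4g(0)$. The ratio $b_k/b_1$ is the average of $\sin k\theta/\sin\theta$ on $[0,\alpha]$ with weight $\sin^2\theta$. For $k=2,3$, it decreases with $\alpha$ in the present range. Evaluation at $\pi/4$ gives $b_2/b_1>1.651$ and $b_3/b_1>1.751$. Thus

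$$\frac{g(1/2)}{g(0)}\ge1+\frac34(1.651)^2+\frac5{16}(1.751)^2>4,$$

and concavity fails.

(iv) Let $\alpha\le1/4$, so that $\eta\asymp\alpha^3$. All implied constants below are absolute. The definition of $b_k$ and an integration by parts give

$$|b_k|\lesssim\min(k\alpha^3,\alpha/k),\qquad b_k\gtrsim k\alpha^3\ \text{ for }k\le1/\alpha .$$

Consequently,

$$\xi(1)\lesssim\alpha^4,\qquad g(q)\lesssim\frac{\alpha^6}{(1-q)^4},\qquad g(q)\gtrsim\alpha^2\ \text{ for }q\ge1-2\alpha .$$

The last estimate gives $\Gamma_{\rm alg}\gtrsim\alpha^2$. The second gives $\int_0^{1-\alpha}\sqrt g\lesssim\alpha^2$, and $\int_{1-\alpha}^1\sqrt g\le\sqrt{4\eta\alpha}\lesssim\alpha^2$. So $\Gamma_{\rm alg}\asymp\alpha^2$.

For $\varphi(q)=s(1+\alpha-q)$, we have $\int g\varphi=s(\xi(1)+4\eta\alpha)\lesssim s\alpha^4$ and $\int1/\varphi=s^{-1}\log(1+1/\alpha)$. Optimizing in $s$ gives $\Gamma_{\rm opt}\lesssim\alpha^2\sqrt{\log(1/\alpha)}$.

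Conversely, let $\varphi\in\mathcal C$ and $y=\varphi(1-\alpha)$. Monotonicity gives $\varphi\ge y$ on $[1-2\alpha,1-\alpha]$. Concavity gives $\varphi(q)\le y(1-q)/\alpha$ for $q\le1-\alpha$. Therefore

$$\int_0^1\Big(g\varphi+\frac1\varphi\Big)\gtrsim y\alpha^3+\frac\alpha y\log\frac1\alpha\ge2\alpha^2\sqrt{\log(1/\alpha)} .\qquad∎$$

The experiments of [13] use the relative improvement $\Delta(\mathcal A,\mathcal B)=1-\|\mathcal X-\mathcal A\|/\|\mathcal X-\mathcal B\|$. All squared errors considered here equal $Kd(1+o_P(1))$. Theorem 6 and Proposition 7 thus give the following.

**Corollary 12.** *For real standard Gaussian $\mathcal X$ under (2),*

$$\Delta(\hat{\mathcal X}_{\rm SeLRAP},\hat{\mathcal X}_{\rm SeMP})=\frac{1-\eta+o_P(1)}{2mn},\qquad \Delta(\mathcal X^\star,\hat{\mathcal X}_{\rm SeLRAP})=\frac{\Gamma_{\rm opt}-2\eta+o_P(1)}{2\sqrt{Kmn}} .$$

The improvement that remains after SeLRAP therefore exceeds its improvement over SeMP by a factor of order $\sqrt{mn/K}$, which tends to infinity.

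## 6. Conclusion.

For real Gaussian tensors in the regime (2), the limiting gain is $2\eta$ for SeLRAP and $\Gamma_{\rm opt}$ for the best approximation, and $\Gamma_{\rm alg}$ is the sharp threshold for $o(K)$ contractions. When $\eta\ge7/8$, a bounded number of contractions and slice-sized SVDs approaches the optimal gain arbitrarily closely. When $\eta\le0.09$, no algorithm with $o(K)$ contractions does so, and the attainable fraction of the optimal gain tends to zero with $\eta$.

Between these two ranges, Theorem 11(ii) gives an exact criterion, but we have not shown that the answer changes only once. The lower bound restricts access to the tensor and says nothing about polynomial-time algorithms that read all of it. Complex or non-Gaussian entries and small values of $L$, which occur in the experiments of [13], are not covered by our proofs.
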